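# Learning Leading Markov Parameters of Unstable Systems from $m+1$ Trajectories under Nondegenerate Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many open-loop trajectories are needed to learn a fixed number of leading Markov parameters of a partially observed linear system with $m$ inputs and $p$ outputs. Each trajectory starts at rest and has length $T$. Inputs and noises are independent and Gaussian, and the measurement noise has a known positive lower bound. The bound of Zheng and Li requires order $mT$ trajectories and, under process noise, can grow exponentially in $T$. We construct an estimator with error $\mathcal O(T^{-1/2})$ from any $N\ge m+1$ trajectories, for every state dimension and spectral radius. Relative to the Kalman prediction error, its constant depends on the dynamics only through $\kappa$, the normalized determinant of the innovation covariance. We also prove two lower bounds, using systems whose order grows with $T$. With $m$ trajectories, no estimator is uniformly consistent. With $2m\le N\le p/2$ and large $T$, the optimal squared relative error for the first Markov parameter grows as a power of $\kappa$, with exponent between $1/(4N)$ and $2/N$.

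## 1 Introduction

Finite-sample guarantees for system identification tell an experimenter how many experiments to run and how long to run them. We examine this trade-off for the linear time-invariant (LTI) system

$$
x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+Du_t+D_vv_t, \tag{1}
$$

with hidden state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, output $y_t\in\mathbb R^p$, process noise $w_t\in\mathbb R^q$ and measurement noise $v_t\in\mathbb R^l$. Its Markov parameters are $G_0=D$ and $G_j=CA^{j-1}B$.

When the spectral radius satisfies $\rho(A)<1$, ordinary least squares (OLS) learns the leading Markov parameters from one trajectory [2]. Prefiltering with past outputs extends this to $\rho(A)\le1$, with guarantees that depend on the eigenstructure or the dimension of $A$ [3, 4]. Unstable plants have also been treated using closed-loop data [5].

Zheng and Li [1] handle any spectral radius in open loop by collecting $N$ trajectories, or *rollouts*, of length $T$. Their theorem requires $N\gtrsim mT$. Its process-noise term is proportional to $T^{3/2}\|F\|/\sqrt N$, where $F=[\,0\ \ CB_w\ \cdots\ CA^{T-2}B_w\,]$. Weighted least squares improves the constant, but its analysis also requires $N\gtrsim mT$ [6]. Longer rollouts are known to help for stable scalar plants with designed inputs [7], and for fully observed systems once $N\gtrsim n$ [8].

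Our starting point is the last appendix of [1]. It considers learning a few Markov parameters from longer rollouts, and observes that both natural OLS estimators are harmed by instability when there is process noise. The conclusion of [1] asks about output prefiltering and about minimax lower bounds. Prefiltering faces a counting obstacle here. With no bound on the order, the filter may need the whole past. A regression on that past has about $(m+p)T$ coefficients per output and only $NT$ equations.

**Contributions:** We work in the Gaussian model of [1], with nondegenerate measurement noise and a fixed number of Markov parameters.

1. We give an explicit estimator with error $\mathcal O(T^{-1/2})$ for every $N\ge m+1$, including the underdetermined range $N<m+p$ (Theorem 3.1). It needs no bound on $n$, $\rho(A)$, the input gain, or the memory of the Kalman filter.
2. We show that $m$ rollouts do not suffice uniformly over the order, even for bounded system matrices and zero process noise (Theorem 4.1).
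3. We show that few rollouts have an unavoidable price. For $D$, our squared relative error contains the factor $\kappa^{1/(N-m)}$, with $\kappa$ defined in (3). When $p\ge2N$ and $\kappa,T$ are large, every estimator incurs at least a constant times $\kappa^{1/(4N)}$ in the worst case (Theorem 4.2).

**Table 1.** Open-loop guarantees for partially observed systems.

| Work | Spectral radius | Rollouts | Effect of increasing $T$ |
|---|---|---|---|
| [2] | $<1$ | $1$ | error decreases, depending on stability |
| [3, 4] | $\le1$ | $1$ | error decreases, depending on eigenstructure or $n$ |
| [1, 6] (all $T$ parameters) | any | $\gtrsim mT$ | bound increases |
| This work (leading parameters) | any | $m+1$ | relative error $\mathcal O(T^{-1/2})$, depending on $\kappa$ |

**Organization:** Section 2 defines the problem and the estimator. Sections 3 and 4 give the upper and lower bounds, and Section 5 concludes. The appendices contain the remaining proofs and an extension to time-varying noise intensity.

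**Notation:** We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, $\preceq$ for the semidefinite order, and $\operatorname{col}$ for vertical stacking. All signals are zero at negative times.

## 2 Problem Statement

Assume that $x_0=0$, and that $u_t\sim\mathcal N(0,\sigma_u^2I)$, $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $v_t\sim\mathcal N(0,\sigma_v^2I)$ are mutually independent and independent over time. We are given $\sigma>0$ such that

$$
\sigma_v^2D_vD_v^{\mathsf T}\succeq\sigma^2I_p .
$$

The goal is to estimate $G_0,\dots,G_{K-1}$, where $K\le T/2$.

Write

$$
y_t=\sum_{i\ge0}G_iu_{t-i}+e_t, \tag{2}
$$

where $e$ is the response to the two noises. Define

$$
\Sigma_j=\lim_{t\to\infty}\operatorname{Cov}(e_{t+j}\mid e_0,\dots,e_{t-1}),
\qquad
\kappa=\frac{\det\Sigma_0}{\sigma^{2p}} . \tag{3}
$$

Thus $\Sigma_j$ is the limiting $(j+1)$-step error covariance of the Kalman predictor.

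These limits exist for every system. The conditional covariance is nondecreasing in $t$, because revealing $(w_0,v_0)$ reduces the problem at time $t+1$ to the problem at time $t$. It is also bounded. By Cayley–Hamilton, $A^{n+j}=\sum_{i<n}c_iA^i$ for some scalars $c_i$, so $e_{t+j}-\sum_{i<n}c_ie_{t-n+i}$ has constant covariance for $t\ge n$. Moreover, $\sigma^2I\preceq\Sigma_0\preceq\Sigma_1\preceq\cdots$, and hence $\kappa\ge1$.

### 2.1 From physical rollouts to synthetic rollouts

We observe $N$ independent rollouts at times $0,\dots,T-1$. From now on, signals are matrices with one column per rollout, so that $u_t\in\mathbb R^{m\times N}$. For $N>m$, put

$$
r=N-m,\qquad L=T-K,\qquad d=N+rL .
$$

Note that $rT/2\le d\le NT$.

For weights $\phi=(\phi(0),\dots,\phi(L))\in(\mathbb R^N)^{L+1}$ and a signal $a$, define

$$
\langle a,\phi\rangle_j=\sum_{t=0}^La_{t+j}\phi(t),\qquad j<K .
$$

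This is a linear combination of shifted rollouts. We select the combinations whose input vanishes in the past:

$$
\mathcal K_t=\{\phi:\ \phi(\tau)=0\text{ for }\tau>t,\quad \langle u,\phi\rangle_j=0\text{ for all }j<0\}.
$$

The spaces $\mathcal K_0\subset\dots\subset\mathcal K_L$ are nested. The $mt$ nontrivial input constraints on $\mathcal K_t$ are block triangular with diagonal block $u_0$. Hence $\dim\mathcal K_t=N+rt$ almost surely.

Construct an orthonormal basis $\phi_1,\dots,\phi_d$ of $\mathcal K_L$ by extending the basis from each $\mathcal K_{t-1}$ to $\mathcal K_t$. To make the choice definite, apply Gram–Schmidt to the projections of the coordinate vectors onto $\mathcal K_t$. Set

$$
U_j=\big[\langle u,\phi_1\rangle_j\ \cdots\ \langle u,\phi_d\rangle_j\big]\in\mathbb R^{m\times d},
$$

and define $Y_j,E_j\in\mathbb R^{p\times d}$ in the same way from $y$ and $e$. Equation (2) gives

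$$
Y_j=E_j\quad(j<0),\qquad
Y_j=\sum_{i=0}^jG_iU_{j-i}+E_j\quad(0\le j<K). \tag{4}
$$

We now have $d$ synthetic rollouts whose past outputs consist of noise alone.

### 2.2 Estimation procedure

Let $Z=\operatorname{col}(Y_{-1},\dots,Y_{-L})\in\mathbb R^{pL\times d}$ and $\lambda=\sigma^2NT$. Compute the Cholesky factorization

$$
I_d+\lambda^{-1}Z^{\mathsf T}Z=R^{\mathsf T}R,\qquad P=R^{-1}, \tag{5}
$$

where $R$ is upper triangular with positive diagonal. Then $\|P\|\le1$. With $M_j=U_jPU_0^{\mathsf T}$, define recursively

$$
\hat G_j=\Big(Y_jPU_0^{\mathsf T}-\sum_{i<j}\hat G_iM_{j-i}\Big)M_0^{-1},\qquad 0\le j<K. \tag{6}
$$

If $M_0$ is singular, return zero.

**Remark 1 (Origin of the ingredients).** Combining shifted data into new trajectories is standard in data-driven simulation [9]. The recursion behind the spaces $\mathcal K_t$ is a form of the generalized Schur algorithm [10]. Multiplication by $P$ produces the normalized recursive residuals [11] of a ridge regression on past outputs, and inequality (11) below is a form of a known identity for these residuals [12]. Prefiltering with past outputs follows [3]. The point of (6) is to apply $P$ on one side only, leaving the instrument $U_0$ unfiltered. This preserves a martingale structure even when the regression is underdetermined.

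## 3 Results on Learning Markov Parameters

### 3.1 Bound on the estimation error

**Theorem 3.1.** *Under the assumptions of Section 2, let $N\ge m+1$ and $0<\delta<1$. Define*

$$
\theta=4\log\frac{10K}{\delta},\qquad
\Lambda=\Big(1+\frac{\theta p}{N-m}\Big)\kappa^{1/(N-m)},\qquad
C_1=13\sqrt{\frac{N\Lambda}{N-m}} .
$$

*If $(N-m)T\ge(\theta mC_1)^2$, then with probability at least $1-\delta$, for all $0\le j<K$,*

$$
\big\|\Sigma_j^{-1/2}(\hat G_j-G_j)\big\|_{\rm F}
\le\frac{\theta\,C_1^{\,j+1}}{\sigma_u}\sqrt{\frac{mp}{(N-m)T}} . \tag{7}
$$

We call the left side of (7) the *relative error*. Multiplying by $\|\Sigma_j\|^{1/2}$ bounds the ordinary error. Three observations follow.

- *Unstable systems.* Take $A=a$ scalar, $B_w=C=D_v=1$ and $\sigma=\sigma_v$. Predicting $e_t$ by $ae_{t-1}$ shows that $\kappa\le1+a^2+\sigma_w^2/\sigma_v^2$. The constant $\|F\|$ in [1] is at least $|a|^{T-2}$. With one input, (7) gives error $\mathcal O(T^{-1/2})$ from two rollouts for every $a$.
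- *System order.* Neither the estimator nor the condition on $T$ involves $n$ or $q$. The order may exceed the total number of samples.
- *Scope.* The constant grows geometrically with $j$, so the result is intended for fixed $K$ and long rollouts. If no noise floor $\sigma$ is available, one may add independent Gaussian noise to the recorded outputs. Then $\Sigma_j$ and $\kappa$ refer to the noisier system.

### 3.2 Proof of Theorem 3.1

By rescaling, take $\sigma_u=1$. Put $\eta=\sqrt2e^{-\theta/4}$, so that $\theta\ge9$ and $7K\eta\le\delta$. By (4) and (6), the errors $\Delta_j=\hat G_j-G_j$ satisfy

$$
\Delta_j=\Big(E_jPU_0^{\mathsf T}-\sum_{i<j}\Delta_iM_{j-i}\Big)M_0^{-1}. \tag{8}
$$

We use two lemmas and three propositions, all proved in Appendix A. Let $\xi_k$ be column $k$ of $U_0$. Let $\mathcal F_k$ be generated by $\xi_1,\dots,\xi_k$ and the *entire* noise record $e$. The first lemma says that the synthetic inputs are fresh, although the weights were computed from the inputs.

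**Lemma 3.1.** *Conditionally on $\mathcal F_{k-1}$, the vector $\xi_k$ has law $\mathcal N(0,I_m)$. The first $k$ columns of $Z$, $P$ and every $E_j$ are $\mathcal F_{k-1}$-measurable.*

The second lemma collects standard tail bounds. Part (b) is of the self-normalized type used in [13].

**Lemma 3.2.** *(a) If $X$ is the squared norm of a centered Gaussian vector, then $\mathbb P(X>\theta\,\mathbb EX)\le\eta$.*

*(b) If the vectors $a_k$ are $\mathcal F_{k-1}$-measurable and $b>0$ is deterministic, then*

$$
\mathbb P\Big(\Big\|\sum_ka_k\xi_k^{\mathsf T}\Big\|_{\rm F}^2>\theta mb,\ \ \sum_k\|a_k\|^2\le b\Big)\le\eta .
$$

The propositions show that $P$ reduces the noise to the Kalman level while retaining a definite fraction of the signal.

**Proposition 3.1.** *With probability at least $1-2K\eta$, for all $0\le j<K$,*

$$
\|\Sigma_j^{-1/2}E_jPU_0^{\mathsf T}\|_{\rm F}\le\theta\sqrt{2mpNT}.
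$$

**Proposition 3.2.** *With probability at least $1-\eta$, we have $\operatorname{Tr}P\ge d/\sqrt\Lambda$.*

**Proposition 3.3.** *If $d\ge\theta^2m^2$, then with probability at least $1-4\eta$,*

$$
\|M_0-(\operatorname{Tr}P)I\|\le4\theta m\sqrt d,\qquad
\max_{0\le j<K}\|M_j\|\le4\sqrt{NTd}.
$$

The hypothesis of the theorem gives $d\ge rT/2\ge64\theta^2m^2\Lambda$. All three conclusions therefore hold together with probability at least $1-(2K+5)\eta\ge1-\delta$. On this event,

$$
\sigma_{\min}(M_0)\ge\frac d{\sqrt\Lambda}-4\theta m\sqrt d\ge\frac d{2\sqrt\Lambda}.
$$

Let $\epsilon_j=\|\Sigma_j^{-1/2}\Delta_j\|_{\rm F}$. Since $\Sigma_i\preceq\Sigma_j$ for $i<j$, equation (8) gives

$$
\epsilon_j\le\alpha+\beta\sum_{i<j}\epsilon_i,\qquad
\alpha=\frac{2\theta\sqrt{2mpNT\Lambda}}d,\qquad
\beta=8\sqrt{\frac{NT\Lambda}d}.
$$

By induction, $\epsilon_j\le\alpha(1+\beta)^j$. Finally, $d\ge rT/2$ implies $\alpha\le\theta C_1\sqrt{mp/(rT)}$ and $1+\beta\le C_1$. This proves (7). ∎

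## 4 Lower Bounds

In this section $\sigma_u=\sigma_w=\sigma_v=\sigma=1$ and $D_v=I_p$. The inputs are Gaussian as in Section 2. Estimators are arbitrary and may be randomized. Proofs are in Appendix B.

### 4.1 The number of rollouts

**Theorem 4.1.** *Let $N\le m$ and $\bar\rho>1$. There is $c=c(m,\bar\rho)>0$ with the following property. For every $T$ and every estimator $\hat D$, some system of order at most $T$ with*

$$
B_w=0,\qquad\|A\|\le\bar\rho,\qquad\|B\|,\|C\|,\|D\|\le1
$$

*satisfies $\mathbb P(\|\hat D-D\|\ge c)\ge1/2$.*

These systems have $\Sigma_j=I$ and $\kappa=1$. Hence $m+1$ is exactly the smallest number of rollouts for which a guarantee such as (7), uniform over the order, can hold.

### 4.2 The dependence on $\kappa$

**Theorem 4.2.** *There is a universal constant $c>0$ with the following property. Let $N>m$, and let $q$ be an integer with $N-m<q\le p-1$. Suppose that*

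$$
\bar\kappa\ge11\cdot2^q,\qquad T\ge40(K+1)^2N\bar\kappa^{1/q}.
$$

*For every $0\le j<K$ and every estimator $\hat G_j$, some system with $\kappa\le\bar\kappa$ satisfies, with probability at least $1/2$,*

$$
\big\|\Sigma_j^{-1/2}(\hat G_j-G_j)\big\|_{\rm F}^2\ge\frac{c\,\bar\kappa^{\,a}}{(m+q)T},
\qquad a=\frac{m+q-N}{q(m+q)} . \tag{9}
$$

*In particular, if $p\ge2N$, the choice $q=2N-m$ gives $a=1/(4N-2m)$.*

Fix $m,p,N$ with $2m\le N\le p/2$. Theorems 3.1 and 4.2 then place the best exponent of $\kappa$ in the squared relative error for $G_j$ between $1/(4N)$ and $2(j+1)/N$. For fixed $j$, the price of using few rollouts is thus $\kappa^{\Theta(1/N)}$.

The hard systems have $q$ auxiliary sensors $y^{\rm a}$ and one target sensor $y^{\rm b}$:

$$
y^{\rm a}_t=\sqrt s\,w_{t-1}+v^{\rm a}_t,\qquad
y^{\rm b}_t=\sum_{i=0}^{T-1}\big(g_iu_{t-i}+f_iw_{t-K-1-i}\big)+v^{\rm b}_t. \tag{10}
$$

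Here $g_i\in\mathbb R^{1\times m}$ and $f_i\in\mathbb R^{1\times q}$. Any other sensors record only measurement noise. Delay lines realize (10) in the form (1), with $A$ nilpotent.

The auxiliary sensors see the disturbance before it reaches the target. Suppose that $\|f\|^2:=\sum_i\|f_i\|^2\le10s$. Subtracting $s^{-1/2}\sum_if_iy^{\rm a}_{t-K-i}$ from $y_t^{\rm b}$ then leaves noise of variance at most $11$. A learner who knew $f$ could apply Theorem 3.1 to this single corrected output, and obtain a bound independent of $s$. The factor $\bar\kappa^a$ is therefore a cost of not knowing the noise model.

## 5 Conclusions

With Gaussian inputs and independent, nondegenerate measurement noise, $m+1$ rollouts from rest are necessary and sufficient for learning a fixed number of Markov parameters uniformly over the system order. Instability enters our bound only through the Kalman prediction covariances, so the bound decreases with the rollout length.

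Two gaps remain. We determine the exponent of $\kappa$ only up to a factor depending on the lag, in the range $2m\le N\le p/2$. Appendix C narrows this gap for a larger noise class. We also do not know whether the geometric dependence on $j$ in (7) can be removed.

## Appendix A. Proofs of Lemmas 3.1–3.2 and Propositions 3.1–3.3

### A.1 Proof of Lemma 3.1

For $\phi$ supported on $\{0,\dots,t\}$, let $\phi'=(\phi(1),\dots,\phi(L),0)$. For $j<0$ we have $\langle u,\phi\rangle_j=\langle u,\phi'\rangle_{j+1}$. Therefore

$$
\phi\in\mathcal K_t\iff\phi'\in\mathcal K_{t-1}\ \text{ and }\ \langle u,\phi'\rangle_0=0 .
$$

So $\mathcal K_t$ is determined by $\mathcal K_{t-1}$ and by the values $\xi_k$ on the basis of $\mathcal K_{t-1}$. The space $\mathcal K_0$ is deterministic. By induction, $\phi_k$ is a function of $\xi_1,\dots,\xi_{k-1}$.

The matrix $\mathbf u=[u_0\ \cdots\ u_L]$ is standard Gaussian and independent of $e$, and $\xi_k=\mathbf u\phi_k$. We claim that, given $\mathcal F_{k-1}$, it has the law of

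$$
\sum_{i<k}\xi_i\phi_i^{\mathsf T}+\mathbf u'\Big(I-\sum_{i<k}\phi_i\phi_i^{\mathsf T}\Big),
$$

where $\mathbf u'$ is an independent copy. This is clear for $k=1$. Given $\mathcal F_{k-1}$, the vector $\phi_k$ is a fixed unit vector orthogonal to its predecessors. Thus $\mathbf u'\phi_k$ is standard Gaussian and independent of the restriction of $\mathbf u'$ to $\phi_k^\perp$. This gives both the conditional law of $\xi_k$ and the induction step.

By (4), the first $k$ columns of $Z$ and $E_j$ depend only on $e,\phi_1,\dots,\phi_k$. The leading $k\times k$ blocks of $R$ and $R^{-1}$ depend only on the first $k$ columns of $Z$. Since $P$ is upper triangular, the measurability claims follow. ∎

### A.2 Proof of Lemma 3.2

(a) The ratio $X/\mathbb EX$ is a convex combination of squared standard normal variables. By convexity, $\mathbb E\exp(X/(4\mathbb EX))\le\sqrt2$. Apply Markov's inequality.

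(b) For $\gamma\sim\mathcal N(0,1)$ and $t>\|a\|^2$, Gaussian integration and Cauchy–Schwarz give

$$
\mathbb E\exp\frac{\|x+\gamma a\|^2}{2t}\le\Big(\frac t{t-\|a\|^2}\Big)^{1/2}\exp\frac{\|x\|^2}{2(t-\|a\|^2)} .
$$

Put $X_k=\sum_{i\le k}a_i\xi_i^{\mathsf T}$ and $b_k=b+\sum_{i\le k}\|a_i\|^2$. Apply the inequality to each of the $m$ columns of $X_k$, with $t=b_k$. It shows that

$$
(b/b_k)^{m/2}\exp\big(\|X_k\|_{\rm F}^2/(2b_k)\big)
$$

is a supermartingale starting at $1$. On the event in the lemma, its final value exceeds $2^{-m/2}e^{\theta m/4}=\eta^{-m}$. That event has probability at most $\eta^m\le\eta$. ∎

### A.3 Proof of Proposition 3.1

By (5), the matrix $\operatorname{col}(I,Z/\sqrt\lambda)P$ has orthonormal columns. For any $H\in\mathbb R^{p\times pL}$,

$$
E_jP=\big[\,E_j-HZ\ \ \ \sqrt\lambda H\,\big]\operatorname{col}(I,Z/\sqrt\lambda)\,P .
$$

Hence

$$
\|\Sigma_j^{-1/2}E_jP\|_{\rm F}^2\le\|\Sigma_j^{-1/2}(E_j-HZ)\|_{\rm F}^2+\lambda\|\Sigma_j^{-1/2}H\|_{\rm F}^2. \tag{11}
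$$

Put $\bar e_t=\operatorname{col}(e_{t-1},\dots,e_{t-L})$. Covariances below refer to a single rollout. Choose $H$ so that $H\bar e_L$ is the best linear predictor of $e_{L+j}$ from $\bar e_L$. By the monotonicity noted after (3), its error covariance is at most $\Sigma_j$.

The prediction error contains the summand $-H\operatorname{col}(D_vv_{L-1},\dots,D_vv_0)$, which is independent of the rest of the error. Thus $\sigma^2HH^{\mathsf T}\preceq\Sigma_j$, and the last term of (11) is at most $pNT$.

Column $k$ of $E_j-HZ$ is $\sum_t(e_{t+j}-H\bar e_t)\phi_k(t)$. Since the $\phi_k$ are orthonormal, Bessel's inequality bounds the first term on the right of (11) by

$$
X=\sum_{t=0}^L\|\Sigma_j^{-1/2}(e_{t+j}-H\bar e_t)\|_{\rm F}^2 .
$$

To bound $\mathbb EX$, let $o_t=\operatorname{col}(e_{t+j},\bar e_t)$. By time invariance and the zero initial state,

$$
o_t=\sum_{i=0}^{t+j}\big(\Psi_iw_{t+j-i}+\Phi_iv_{t+j-i}\big)
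$$

for matrices $\Psi_i,\Phi_i$ that do not depend on $t$. Consequently,

$$
\sum_{t=0}^L\operatorname{Cov}(o_t)\preceq T\sum_{i=0}^{L+j}\big(\sigma_w^2\Psi_i\Psi_i^{\mathsf T}+\sigma_v^2\Phi_i\Phi_i^{\mathsf T}\big)=T\operatorname{Cov}(o_L). \tag{12}
$$

It follows that $\mathbb EX\le pNT$. By Lemma 3.2(a), the left side of (11) is at most $2\theta pNT$, except with probability $\eta$.

By Lemma 3.1, column $k$ of $\Sigma_j^{-1/2}E_jP$ is $\mathcal F_{k-1}$-measurable. Apply Lemma 3.2(b) with $b=2\theta pNT$, and take a union bound over $j$. ∎

### A.4 Proof of Proposition 3.2

Let $\Gamma=\operatorname{Cov}(\bar e_L)$. The measurement noise gives $\Gamma\succeq\sigma^2I$. Factoring the determinant into successive conditional covariances gives

$$
\det(\Gamma/\sigma^2)=\prod_{t<L}\frac{\det\operatorname{Cov}(e_t\mid e_0,\dots,e_{t-1})}{\sigma^{2p}}\le\kappa^L .
$$

By Bessel's inequality, $\|\Gamma^{-1/2}Z\|_{\rm F}^2\le\sum_{t=0}^L\|\Gamma^{-1/2}\bar e_t\|_{\rm F}^2$. By (12), the right side has mean at most $pLNT$. By Lemma 3.2(a), it is at most $\theta pLNT$ except with probability $\eta$. On that event,

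$$
\begin{aligned}
\det(I_d+Z^{\mathsf T}Z/\lambda)
&=\det(I_{pL}+ZZ^{\mathsf T}/\lambda)\\
&\le\det(\Gamma/\sigma^2+ZZ^{\mathsf T}/\lambda)\\
&=\det(\Gamma/\sigma^2)\,\det\Big(I_d+\frac{Z^{\mathsf T}\Gamma^{-1}Z}{NT}\Big)\\
&\le\kappa^L\Big(1+\frac{\theta pL}d\Big)^d\le\Lambda^d .
\end{aligned}
$$

The last line uses the arithmetic–geometric mean inequality and $L/d\le1/r$. The matrix $P$ is triangular with positive diagonal, so the same inequality gives

$$
\operatorname{Tr}P\ge d(\det P)^{1/d}\ge d/\sqrt\Lambda .\qquad∎
$$

### A.5 Proof of Proposition 3.3

An $m\times k$ standard Gaussian matrix has norm greater than $\sqrt k+\sqrt m+t$ with probability at most $e^{-t^2/2}$ [14]. By Lemma 3.1, $U_0$ is such a matrix. Taking $t=\sqrt k/2$, we obtain

$$
\|U_0\|\le2\sqrt d,\qquad\|[u_0\ \cdots\ u_{T-1}]\|\le2\sqrt{NT},
$$

except with probability $2\eta$. Since the $\phi_k$ are orthonormal, $\|U_j\|\le2\sqrt{NT}$ for every $j$. Together with $\|P\|\le1$, this proves the bound on $M_j$.

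Let $P'$ be the strictly upper triangular part of $P$. Then $\|P'\|\le2$, and

$$
M_0-(\operatorname{Tr}P)I=U_0P'U_0^{\mathsf T}+\sum_kP_{kk}(\xi_k\xi_k^{\mathsf T}-I). \tag{13}
$$

Column $k$ of $U_0P'$ is $\mathcal F_{k-1}$-measurable, and $\|U_0P'\|_{\rm F}^2\le16md$ on the event above. By Lemma 3.2(b), the first term of (13) has norm at most $4m\sqrt{\theta d}\le2\theta m\sqrt d$, except with a further probability $\eta$.

For the second term, fix a unit vector $x$. Each $P_{kk}$ lies in $(0,1]$ and is $\mathcal F_{k-1}$-measurable. For $\gamma\sim\mathcal N(0,1)$ and $|t|\le1/4$, we have $\mathbb Ee^{t(\gamma^2-1)}\le e^{2t^2}$. Chernoff's bound therefore gives, for $0<b\le d$,

$$
\mathbb P\Big(\Big|\sum_kP_{kk}\big((x^{\mathsf T}\xi_k)^2-1\big)\Big|>b\Big)\le2e^{-b^2/(8d)} .
$$

Take $b=\theta m\sqrt d$ and a $1/4$-net of the unit sphere with at most $9^m$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. So the second term of (13) has norm at most $2\theta m\sqrt d$, except with probability $2\cdot9^me^{-\theta^2m^2/8}\le\eta$. ∎

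## Appendix B. Proofs of the lower bounds

Both proofs draw the system from a Gaussian prior and use two facts.

- If a parameter has a Gaussian posterior with variance $\tau^2$, every estimator misses it by at least $\tau/10$ with conditional probability at least $0.92$.
- Suppose that, with joint probability at least $1/2$, the system lies in a given class and the error is large. Then some fixed system in the class has a large error with probability at least $1/2$.

### B.1 Proof of Theorem 4.1

Extra rollouts can be ignored, so take $N=m$. Let only the first output respond to the input, with independent Markov parameters $g_i\sim\mathcal N(0,\varepsilon\bar\rho^{\,i}I_m)$ for $0\le i<T$.

To realize this system, let $A$ be $\bar\rho$ times the $T\times T$ upper shift. Let the only nonzero rows of $C$ and $D$ be $(1,0,\dots,0)$ and $g_0$. Let row $i$ of $B$ be $\bar\rho^{\,1-i}g_i$ for $1\le i<T$, and let its last row be zero. Then

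$$
\mathbb E\big(\|B\|_{\rm F}^2+\|D\|_{\rm F}^2\big)\le\varepsilon m\Big(1+\sum_{i\ge1}\bar\rho^{\,2-i}\Big).
$$

Choose $\varepsilon=\varepsilon(m,\bar\rho)$ to make the right side $0.1$. The norm constraints then hold with probability at least $0.9$.

The first entry of $g_0$ has a Gaussian posterior. The reciprocal of its posterior variance is the minimum of

$$
\sum_{i<T}\frac{\|h_i\|^2}{\varepsilon\bar\rho^{\,i}}+\sum_{t<T}\Big\|\sum_{i\le t}h_iu_{t-i}\Big\|^2 \tag{14}
$$

over row vectors $h_i$ such that $h_0$ has first entry $1$.

Extend the input to an infinite i.i.d. sequence. Almost surely, $u(z)=\sum_tu_tz^t$ is analytic in the unit disk and $u_0$ is invertible. Put $r_0=\bar\rho^{-1/4}$. Let $\pi$ be the polynomial with $\pi(0)=1$ whose roots are the finitely many zeros of $\det u(z)$ in $|z|\le r_0$, with multiplicity. With $\ell$ the first row of $u_0$, define

$$
h(z)=\pi(z)\,\ell\,u(z)^{-1}.
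$$

This function is analytic near $|z|\le r_0$, and $h(0)=(1,0,\dots,0)$. Its Taylor coefficients satisfy $\|h_i\|^2=\mathcal O(\bar\rho^{\,i/2})$. Also, $h(z)u(z)=\pi(z)\ell$ is a polynomial.

For this choice, both sums in (14) converge as $T\to\infty$. Their total $X$ is almost surely finite, and its law depends only on $m$ and $\bar\rho$. Choose $X_0$ with $\mathbb P(X\le X_0)\ge0.9$. With joint probability at least $1-0.1-0.1-0.08>1/2$, the system is admissible and $\|\hat D-D\|\ge1/(10\sqrt{X_0})$. ∎

### B.2 A determinant inequality

For $V_0,\dots,V_{T-1}\in\mathbb R^{\bar m\times N}$, set $V_t=0$ at all other times and write $\|V\|^2=\sum_t\|V_t\|_{\rm F}^2$. Let $\mathcal T_t(V)$ be the block Toeplitz matrix with $(i,\tau)$ block $V_{\tau-i}$, for $0\le i,\tau<t$. For $\mu>0$, put

$$
J_t=\mu I+\mathcal T_t(V)\mathcal T_t(V)^{\mathsf T}.
$$

Let $S_t^{-1}$ be the first diagonal block of $J_t^{-1}$.

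**Lemma B.1.** *Every diagonal block of $J_T^{-1}$ is at least $S_T^{-1}$, and*

$$
\det(S_T/\mu)\le\Big(1+\frac{\|V\|^2}{\mu N}\Big)^N .
$$

*Proof.* The matrix $S_t$ is a Schur complement. For a row vector $x$,

$$
xS_tx^{\mathsf T}=\min_{h:\,h_0=x}\Big\{\mu\sum_{i<t}\|h_i\|^2+\sum_{\tau<t}\Big\|\sum_{i\le\tau}h_iV_{\tau-i}\Big\|^2\Big\}.
$$

Hence $\mu I\preceq S_1\preceq S_2\preceq\cdots$.

Deleting the first block row and column of $J_t$ gives $J_{t-1}$. A principal submatrix of the inverse dominates the inverse of that principal submatrix. So diagonal block $j$ of $J_T^{-1}$ is at least $S_{T-j}^{-1}\succeq S_T^{-1}$.

The same nesting gives $\det J_t=\prod_{i=1}^t\det S_i$. For $t\ge T$, therefore,

$$
\det(S_T/\mu)^{t-T+1}\le\det(J_t/\mu)=\det\big(I_{Nt}+\mathcal T_t^{\mathsf T}\mathcal T_t/\mu\big)\le\Big(1+\frac{\|V\|^2}{\mu N}\Big)^{Nt}.
$$

The last step uses $\|\mathcal T_t\|_{\rm F}^2\le t\|V\|^2$ and the arithmetic–geometric mean inequality. Take $t$-th roots and let $t\to\infty$. ∎

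### B.3 Proof of Theorem 4.2

Set

$$
\bar m=m+q,\qquad s=(\bar\kappa/11)^{1/q}-1,\qquad\mu=\bar mT/s .
$$

The hypotheses give $s\ge1$ and $\bar\kappa^{1/q}/22\le s\le\bar\kappa^{1/q}$. In (10), draw all entries of the $g_i$ and $f_i$ independently from $\mathcal N(0,1/\mu)$.

*Step 1: The system is admissible.* Since $\mathbb E\|f\|^2\le s$, we have $\|f\|^2\le10s$ with probability at least $0.9$. On this event, the predictor described after (10) bounds the target's diagonal entry of $\Sigma_j$ by $11$ for every $j<K$. Each auxiliary diagonal entry is at most $1+s$, and the remaining entries equal $1$. Hadamard's inequality gives

$$
\kappa\le11(1+s)^q=\bar\kappa .
$$

By Cauchy–Schwarz, the left side of (9) is at least $1/11$ times the squared error in the first entry of $g_j$.

*Step 2: Reduction to a symmetric design.* Reveal $w$ to the estimator, which can only help. Only the target output then carries information about $(g,f)$. The posterior is Gaussian with precision

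$$
\mu I+\mathcal T_T(V')\mathcal T_T(V')^{\mathsf T},\qquad V'_t=\operatorname{col}(u_t,w_{t-K-1}).
$$

Form $V$ from $V'$ by replacing the $K+1$ initial zero blocks of the delayed noise with independent standard Gaussian blocks. Then $V_0,\dots,V_{T-1}$ are i.i.d. standard Gaussian matrices.

We have $\|\mathcal T_T(V-V')\|\le\sum_{t\le K}\|V_t-V_t'\|_{\rm F}$, so

$$
\mathbb E\|\mathcal T_T(V-V')\|^2\le(K+1)^2qN\le\mu/40 .
$$

With probability at least $0.95$, this squared norm is at most $\mu/2$. The posterior precision is then at most $2J_T$. By Lemma B.1, the first entry of $g_j$ has posterior variance at least $(S_T^{-1})_{11}/2$.

*Step 3: The posterior variance is large.* By Chebyshev's inequality, $\|V\|^2\le2\bar mNT$ except with probability $2/(\bar mNT)\le0.02$. On this event, Lemma B.1 and $N<\bar m$ give

$$
\frac{\operatorname{Tr}S_T^{-1}}{\bar m}\ge(\det S_T)^{-1/\bar m}\ge\frac{(1+2s)^{-N/\bar m}}\mu\ge\frac{s^{1-N/\bar m}}{3\bar mT}\ge\frac{\bar\kappa^{\,a}}{66\,\bar mT}.
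$$

Replacing every $V_t$ by $OV_t$, with $O$ orthogonal, preserves the law of $V$ and replaces $S_T$ by $OS_TO^{\mathsf T}$. Hence $(S_T^{-1})_{11}/\operatorname{Tr}S_T^{-1}$ has the law of

$$
\sum_i\omega_i\gamma_i^2\big/\|\gamma\|^2 .
$$

Here $\gamma\sim\mathcal N(0,I_{\bar m})$ is independent of the weights $\omega_i$, which are nonnegative and sum to $1$. By convexity,

$$
\mathbb E\Big(\sum_i\omega_i\gamma_i^2\Big)^{-1/4}\le\mathbb E|\gamma_1|^{-1/2}<\infty .
$$

Also $\mathbb E\|\gamma\|^2=\bar m$. Two applications of Markov's inequality give a universal $c_0>0$ such that $(S_T^{-1})_{11}\ge c_0\operatorname{Tr}S_T^{-1}/\bar m$ with probability at least $0.9$.

Including the event that the estimator is unusually close, the exceptional probabilities sum to at most $0.1+0.05+0.02+0.1+0.08<1/2$. This proves (9). ∎

## Appendix C. Process noise with time-varying intensity

Suppose that the $w_t\sim\mathcal N(0,Q_t)$ are independent, with

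$$
\sum_{t<T}Q_t\preceq T\sigma_w^2I .
$$

Keep the nominal values of $\Sigma_j$ and $\kappa$, computed with $Q_t=\sigma_w^2I$. In this larger class, when $m<N<p$, the best exponent of $\kappa$ for $D$ lies between $1/N$ and $1/(N-m)$.

**Proposition C.1.** *(a) Theorem 3.1 holds unchanged for this noise class.*

*(b) Use the normalization of Section 4. Let $m<N<p$, $\bar\kappa\ge11\cdot2^N$ and $T\ge(K+1)\bar\kappa^{1/N}$. For every $0\le j<K$ and every estimator, some system with $\kappa\le\bar\kappa$ and some admissible $(Q_t)$ satisfy, with probability at least $1/2$,*

$$
\big\|\Sigma_j^{-1/2}(\hat G_j-G_j)\big\|_{\rm F}^2\ge\frac{c\,\bar\kappa^{1/N}}{N^3T},
$$

*where $c>0$ is universal.*

*Proof.* (a) Define $H$ and $\Gamma$ from the nominal noise. The actual covariances enter the proof only through (12). That inequality still holds with the nominal right side, because $\sum_t\Psi_iQ_{t+j-i}\Psi_i^{\mathsf T}\preceq T\sigma_w^2\Psi_i\Psi_i^{\mathsf T}$ for every $i$.

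(b) Use (10) with $q=N$ and $s=(\bar\kappa/11)^{1/N}-1$. Take $Q_0=TI$ and $Q_t=0$ for $t>0$. Draw the entries of $f$ independently from $\mathcal N(0,s/(NT))$. Give the first entry of $g_j$ the prior $\mathcal N(0,1)$, and set all other entries of $g$ to zero. Step 1 of Appendix B.3 applies as before.

Reveal $w_0=\sqrt T\,\Omega$, where $\Omega$ is an $N\times N$ standard Gaussian matrix, and integrate out $f$. The noise in the target output is then Gaussian and independent over time. Its covariance across rollouts is $I$ for $t\le K$, and $I+(s/N)\Omega^{\mathsf T}\Omega$ for $t>K$.

There is a universal $c_1>0$ such that $\sigma_{\min}(\Omega)^2\ge c_1/N$ with probability at least $0.9$ [15]. Let $\ell_t$ be the first row of $u_{t-j}$. On this event, the unknown entry has a Gaussian posterior with precision at most

$$
1+\sum_{t\le K}\|\ell_t\|^2+\frac{N^2}{c_1s}\sum_{t<T}\|\ell_t\|^2 .
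$$

Since $T\ge(K+1)s$, the mean of this expression is at most a universal constant times $N^3T/s$. By Markov's inequality, the expression is at most ten times its mean with probability at least $0.9$. The exceptional probabilities sum to at most $0.38$, and $s\ge\bar\kappa^{1/N}/22$. The claim follows. ∎
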